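# A SHORT PROOF OF THE SMITH–TIERNEY FORMULA FOR THE INDEPENDENCE METROPOLIS SAMPLER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith and Tierney found the $n$-step transition kernel of the independence Metropolis sampler on an arbitrary measurable space, assuming only that the target is absolutely continuous with respect to the proposal. We give a short proof under the same assumption. One step of the sampler amounts to choosing a random level and, if the current weight lies below it, redrawing the state from the target conditioned on having weight below that level. A succession of such moves is equivalent to the single move with the highest level. The formula therefore follows from the distribution of the maximum of $n$ independent random variables.

## 1. Introduction

Consider the problem of simulating a probability measure $\Pi$ on a measurable space $(E,\mathcal E)$ using draws from a second probability measure $P$. Assume that $\Pi(dy)=w(y)P(dy)$ for a measurable weight function $w:E\to[0,\infty)$. From a state $x$, the independence Metropolis sampler (Hastings, 1970; Tierney, 1994) proposes a point $y$ drawn from $P$. The proposal is rejected if $w(y)=0$. Otherwise it is accepted with probability $w(y)/(w(x)\vee w(y))$, where $\vee$ denotes the maximum. The transition kernel is thus

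$$K(x,dy)=\frac{\Pi(dy)}{w(x)\vee w(y)}+\lambda(w(x))\,\delta_x(dy), \tag{1}$$

where the rejection probability at weight $t$ is

$$\lambda(t)=\int\left(1-\frac{w(y)}{t}\right)_+P(dy)\quad (t>0),\qquad \lambda(0)=P\{w=0\}. \tag{2}$$

The denominator in (1) is positive for $\Pi$-almost every $y$.

Liu (1996) diagonalized $K$ when $E$ is finite. Smith and Tierney (1996) used his eigenvectors to compute $K^n$ in that case, and from the answer they inferred a formula for general $E$. They proved it by induction, verifying the Chapman–Kolmogorov equation through a series of integral identities. Later authors, including Wang (2022) and Brown (2026), rely on that proof.

Our proof writes $K$ as a mixture of kernels that resample $\Pi$ on nested sets. Powers of such a mixture can be read off at once, a device we take from the work of Bendikov, Grigor'yan, Pittet and Woess (2014) on ultrametric spaces. The random level that selects the set also appears in the "uniform race" of Shin, Pang and Jun (2026). We assume no result from any of these papers.

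Section 2 proves the one lemma we need and illustrates it on a finite space. Section 3 proves the full theorem, using only that lemma from Section 2. Section 4 discusses convergence rates and earlier work, and Section 5 gives an example.

## 2. Discrete case

On any state space, and for $B\in\mathcal E$, let $Q_B$ be the kernel that resamples within $B$:

$$Q_B(x,\cdot)=\begin{cases}\Pi(\cdot\mid B)&\text{if }x\in B\text{ and }\Pi(B)>0,\\ \delta_x&\text{otherwise.}\end{cases}$$

For the illustration, take $E=\{1,\dots,m\}$, with positive target and proposal probabilities $\pi_j$ and $p_j$. Number the states so that $w_j=\pi_j/p_j$ is nonincreasing. With the convention $1/w_0=0$, put

$$C_k=\{k,\dots,m\},\qquad a_k=\Pi(C_k)\left(\frac1{w_k}-\frac1{w_{k-1}}\right),\qquad \lambda_k=\sum_{l>k}a_l=\sum_{j>k}\left(p_j-\frac{\pi_j}{w_k}\right).$$

The $a_k$ are nonnegative and sum to $\lambda_0=1$. The numbers $\lambda_0,\dots,\lambda_{m-1}$ are Liu's eigenvalues.

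**Proposition 1.** For this finite chain and every $n\ge1$,

$$K^n=\sum_{k=1}^m(\lambda_{k-1}^n-\lambda_k^n)\,Q_{C_k}.$$

The reason is the following form of the tower property of conditional expectation.

**Lemma 1.** On any measurable space, if $B\subseteq C$ are measurable sets, then $Q_BQ_C=Q_CQ_B=Q_C$.

*Proof of Lemma 1.* If $\Pi(B)=0$ then $Q_B$ is the identity, so let $\Pi(B)>0$. Neither kernel moves a point outside $C$. A point of $C$ remains in $C$ under $Q_B$, after which $Q_C$ gives it the law $\Pi(\cdot\mid C)$. In the other order, $Q_C$ gives it the law $\Pi(\cdot\mid C)$, and $Q_B$ preserves this law because

$$\Pi(A\setminus B\mid C)+\Pi(B\mid C)\,\Pi(A\mid B)=\Pi(A\mid C),\qquad A\in\mathcal E. \qquad\square$$

*Proof of Proposition 1.* For $i\ne j$, the $(i,j)$ entry of $\sum_k a_kQ_{C_k}$ telescopes to $\pi_j/w_{\min(i,j)}=K_{ij}$. Both matrices are stochastic, so they are equal. By Lemma 1, a product of $n$ kernels drawn independently from this mixture equals the factor with the smallest index. That index exceeds $k$ with probability $\lambda_k^n$. $\square$

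## 3. The general case

We return to an arbitrary space $(E,\mathcal E)$ and write $F(t)=\Pi\{w\le t\}$, the function that Smith and Tierney call $\tilde\Pi$. Following them, set

$$T_n(t)=1+\int_{(t,\infty)}\frac{\lambda^n(v)}{F(v)F(v-)}\,dF(v)-\frac{\lambda^n(t)}{F(t)} \tag{3}$$

if $F(t)>0$, and $T_n(t)=0$ if $F(t)=0$.

**Theorem 1** (Smith and Tierney, 1996). Let $\Pi(dy)=w(y)P(dy)$ as in Section 1. For every $n\ge1$ and every $x\in E$,

$$K^n(x,dy)=T_n(w(x)\vee w(y))\,\Pi(dy)+\lambda^n(w(x))\,\delta_x(dy). \tag{4}$$

Moreover, whenever $F(t)>0$,

$$T_n(t)=\int_t^\infty\frac{n\lambda^{n-1}(v)}{v^2}\,dv. \tag{5}$$

The weight may be unbounded, may vanish, and may be constant on sets of positive probability.

*Proof of Theorem 1.* For $v\ge0$ put $B_v=\{y:w(y)<v\}$, and abbreviate $Q_{B_v}$ to $Q_v$. Since $\Pi(A\cap B_v)$ is monotone in $v$, the function $Q_v(x,A)$ is jointly measurable in $(v,x)$.

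*The random level.* For $t>0$ and $a\ge0$,

$$\left(1-\frac at\right)_+=\mathbf 1\{a=0\}+\int_0^t\frac{a\,\mathbf 1\{a<v\}}{v^2}\,dv.$$

Put $a=w(y)$ and integrate with respect to $P$ to obtain

$$\lambda(t)=\lambda(0)+\int_0^t\frac{\Pi(B_v)}{v^2}\,dv. \tag{6}$$

Also $\lambda(t)\to1$ as $t\to\infty$, by (2). Hence $\lambda$ is a distribution function on $[0,\infty)$. Let $V_1,V_2,\dots$ be independent with this distribution, and let $M_n=V_1\vee\dots\vee V_n$. Then $M_n$ has distribution function $\lambda^n$, and by (6),

$$d\lambda^n(v)=\frac{n\lambda^{n-1}(v)}{v^2}\,\Pi(B_v)\,dv\qquad\text{on }(0,\infty). \tag{7}$$

*Resampling below the highest level.* If $v\le w(x)$, then $Q_v(x,A)=\delta_x(A)$. If $v>w(x)$, then $\Pi(B_v)Q_v(x,A)=\Pi(A\cap B_v)$, even when $\Pi(B_v)=0$. So (7) and Tonelli's theorem give

$$\begin{aligned}
\mathbb E\,Q_{M_n}(x,A)&=\lambda^n(w(x))\,\delta_x(A)+\int_{w(x)}^\infty\frac{n\lambda^{n-1}(v)}{v^2}\,\Pi(A\cap B_v)\,dv\\
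&=\lambda^n(w(x))\,\delta_x(A)+\int_A\left\{\int_{w(x)\vee w(y)}^\infty\frac{n\lambda^{n-1}(v)}{v^2}\,dv\right\}\Pi(dy).
\end{aligned} \tag{8}$$

For $n=1$ the inner integral is $1/(w(x)\vee w(y))$, and comparison with (1) shows that $K=\mathbb E\,Q_{V_1}$. The sets $B_v$ are nested, so independence and Lemma 1 yield

$$K^n=\mathbb E\,[Q_{V_1}\cdots Q_{V_n}]=\mathbb E\,Q_{M_n}. \tag{9}$$

Equations (8) and (9) prove (4) with the integral in (5) in place of $T_n$.

*Agreement with (3).* We use the Lebesgue–Stieltjes product rule

$$d(fg)(v)=f(v-)\,dg(v)+g(v)\,df(v),$$

valid for bounded, monotone, right-continuous functions (Hewitt and Stromberg, 1975, Theorem 21.67). Let $F(t)>0$ and work on $(t,\infty)$. Taking $f=F$ and $g=1/F$ gives $d(1/F)(v)=-dF(v)/\{F(v)F(v-)\}$. Taking instead $f=\lambda^n$, which is continuous, then gives

$$1-\frac{\lambda^n(t)}{F(t)}=-\int_{(t,\infty)}\frac{\lambda^n(v)}{F(v)F(v-)}\,dF(v)+\int_{(t,\infty)}\frac{d\lambda^n(v)}{F(v)}.$$

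This is (5), by (7) and because $\Pi(B_v)=F(v)$ for all but countably many $v$.

Finally, the values of $T_n$ where $F$ vanishes do not affect (4). Indeed, $\{t\ge0:F(t)=0\}$ is a countable union of intervals $[0,t_k]$ with $\Pi\{w\le t_k\}=0$. Hence $F(w(x)\vee w(y))\ge F(w(y))>0$ for $\Pi$-almost every $y$. $\square$

## 4. Rates of convergence and related results

Suppose that $w$ has a finite essential supremum $w^*$, and put $c=w(x)\vee w^*$. Then $Q_v(x,\cdot)=\Pi$ for every $v>c$, so (9) gives

$$|K^n(x,A)-\Pi(A)|\le\Pr\{M_n\le c\}=\left(1-\frac1c\right)^n.$$

For $w(x)\le w^*$ this is the geometric bound found in Tierney (1994), Liu (1996) and Mengersen and Tweedie (1996).

Two calculations in Section 3 also occur in Smith and Tierney's paper. Equation (6) is their (6), and the passage between (3) and (5) is the integration by parts of their Lemma 3, with the product rule replacing the partition argument of their Lemma 2. For them these are preparations for the main verification, which occupies their equations (8)–(12). Here that verification is replaced by Lemma 1 and our (8) and (9). The formula need not be known in advance, and integration by parts serves only to reconcile the two ways of writing it.

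The identity $Q_uQ_v=Q_{u\vee v}$, and its use to compute powers and their densities, appear for averages over ultrametric balls in Bendikov et al. (2014, equations (1.6)–(1.8), Theorem 2.2 and Remark 2.4). That paper builds on Bendikov, Grigor'yan and Pittet (2012). For positive weights, our kernels correspond to the ultrametric $d(x,y)=w(x)\vee w(y)$, $x\ne y$. Their theorem assumes a separable space whose balls are compact and have positive measure, which need not hold here. What the present note adds is the representation $K=\mathbb E\,Q_{V_1}$ of the sampler, and the resulting proof of Theorem 1. We have not seen either elsewhere.

The level has a concrete meaning. If $Y$ is the proposal and $U$ is the uniform variable used to test it, then $V=w(Y)/U$ has distribution function $\lambda$, and acceptance is the event $x\in B_V$. Shin, Pang and Jun (2026) study the rule that selects, from $N$ proposals, the one with the largest such ratio. For positive weights, their Proposition 1 shows that the selected point has law $\Pi(\cdot\mid B_v)$ given that the largest ratio is $v$. Their Theorem 5 identifies its law with that of the sampler started from $P$ and run with $N$ proposals in all. They obtain this by averaging an identity for a fixed batch of proposals presented in random order. Equation (9) is a counterpart for every fixed starting point, and needs no such identity.

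## 5. An example: exponential target and proposal

Smith and Tierney's example has target density $e^{-x}$ and proposal density $\theta e^{-\theta x}$ on $[0,\infty)$, with $0<\theta<1$. The weight is decreasing, so $B_{w(z)}=(z,\infty)$, and (2) gives $\lambda(w(z))=(1-\theta)e^{-\theta z}$. The left endpoint $Z$ of $B_{M_n}$ therefore satisfies

$$\Pr\{Z>z\}=(1-\theta)^ne^{-n\theta z},\qquad z\ge0.$$

By (9) and the lack of memory of the exponential distribution, the state $X_n$ of a chain started at $x>0$ can be generated in one move. It equals $x$ if $Z\ge x$, and otherwise equals $Z$ plus an independent standard exponential variable. For $0\le y<x$ and $n\theta\ne1$, it follows that

$$\begin{aligned}
\Pr\{X_n>y\mid X_0=x\}=\mathbb E\,e^{-(y-Z)_+}&=e^{-y}+\int_0^ye^{z-y}\Pr\{Z>z\}\,dz\\
&=e^{-y}+(1-\theta)^n\,\frac{e^{-n\theta y}-e^{-y}}{1-n\theta},
\end{aligned}$$

in agreement with their equation (15).
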